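# Exact Natural Gradients from Exponential-Family Lifts of Bounded Analytic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quotient Bayesian Learning Rule writes a model as the marginal of an exponential family and takes natural-gradient steps in that family. These steps differ from the model's own natural gradient, even for the Student-$t$. We determine when a better lift removes the difference, for models whose log-likelihood ratios are bounded and depend analytically on the parameter in the supremum norm. Call a lift *exact* if, from some starting representative and with a suitable scalar step size, the continuous-time rule reproduces the natural-gradient trajectory of every objective. We prove that such a model has an exact minimal regular lift if and only if its parameter manifold is aspherical. On $\mathbb R^k$, a lift with $k(k+5)/2$ natural parameters always suffices, and order $k^2$ parameters are necessary when the Fisher curvature is generic. With fixed degrees of freedom, the multivariate skew-$t$ has an exact lift. Location mixtures of two or more Student-$t$ laws with distinct centres have one precisely in sample dimensions one and two. The lifts are built from the Fisher metric, and we claim no computational saving.

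## 1 Introduction

The Bayesian Learning Rule [Khan and Rue, 2023] rests on a property of exponential families: the natural gradient is an ordinary gradient in the expectation parameters. Skewed, heavy-tailed and mixture models lack this property, although they are often the better posterior candidates.

Lukashchuk et al. [2025] proposed to recover it through marginalization. Their Quotient Bayesian Learning Rule (QBLR) lifts the model to a minimal exponential family with latent variables, optimizes there, and projects back. Their Theorem 2 asserts that the projected metric is the Fisher metric of the model, so that the QBLR is the model's own natural gradient. That assertion is false, because it omits the information carried by the latent variables. Section 2.3 checks this on their running example.

The goal survives the counterexample. A model has many lifts, and an optimizer is unaffected by a scalar factor that its step size can absorb. So one can ask which models have *some* lift in which the QBLR is the true natural gradient.

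There is reason to expect very few. An exponential family has a Hessian metric, and a generic metric in dimension three or more is not Hessian in any coordinates [Amari and Armstrong, 2014]. Extra dimensions give more freedom, but the enlarged potential must be the log-partition function of a positive measure. Moreover, the marginal must stay in the model for every value of the natural parameter.

We show that, for bounded analytic models (Definition 1), none of this is an obstacle. The only obstruction is topological: the universal cover of the parameter manifold must be contractible. Curvature determines only how many extra parameters are needed, and generically that number is quadratic. The construction also supplies lifts for skewed heavy-tailed laws with fixed tail index, a case of the main challenge left open by Lukashchuk et al. [2025, Section 7].

The closest earlier work is that of Ay [2020] and Ay et al. [2025]. They characterize the joint models, called cylindrical, whose natural gradient projects to the marginal one. They take the joint model as given and allow no scalar factor, whereas we construct the joint model and require it to be an exponential family. Lin et al. [2019] use the Fisher matrix of a joint model in place of the marginal one. Other extensions of the rule use group actions [Kıral et al., 2023, 2026] or change the divergence [Kainth et al., 2022; Sklaviadis et al., 2026].

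On the geometric side, Gunasekar et al. [2021] discuss which Riemannian gradient flows are mirror flows. Li et al. [2022] use Nash's embedding theorem to realize mirror flows as overparametrized gradient flows, and our notion of exactness is modelled on their time-dependent losses and reachable sets. Lê [2005] realizes abstract statistical manifolds as statistical models. None of these results prescribes the marginal distributions of an ambient exponential family.

## 2 Background and problem setup

### 2.1 Models and natural gradients

Let $(\mathcal Z,\rho)$ be a probability space. Let $\mathcal B$ be the Banach space of bounded measurable functions on $\mathcal Z$, with the supremum norm. Let $\Xi$ be a connected real-analytic manifold of dimension $k\ge1$, without boundary.

**Definition 1** (Bounded analytic model). *A family of probability measures $q_\xi=e^{\ell_\xi}\rho$, $\xi\in\Xi$, is* bounded analytic *if $\xi\mapsto\ell_\xi$ is a real-analytic map into $\mathcal B$. It is a* bounded analytic model *if, in addition, $\xi\mapsto q_\xi$ is injective and the Fisher metric $g$ is positive definite.*

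The metric $g$ is then analytic. No uniformity in $\xi$ is required. The definition covers analytic families of positive distributions on a finite set, and the power-law families of Section 5. It excludes Gaussian families and families with a varying tail index, whose log-likelihood ratios are unbounded.

For a smooth objective $\mathcal L$ on $\Xi$, such as an evidence lower bound, natural-gradient ascent [Amari, 1998] is the flow

$$\dot\xi=g(\xi)^{-1}\nabla\mathcal L(\xi).\tag{1}$$

### 2.2 Lifts and the quotient rule

**Definition 2** (Lift). *A* lift *of dimension $d$ consists of a $\sigma$-finite measure $H$ on $\mathcal Z\times\mathbb R^d$ and a map $\Pi$ such that:*

1. *the function $A(\lambda)=\log\int e^{-\lambda\cdot t}H(dz,dt)$ is finite exactly on a nonempty open set $\Lambda$ (regularity);*
2. *$F=\nabla^2A$ is positive definite on $\Lambda$ (minimality);*
3. *$\Pi:\Lambda\to\Xi$ is a smooth surjective submersion, and the $z$-marginal of $e^{-\lambda\cdot t-A(\lambda)}H$ is $q_{\Pi(\lambda)}$.*

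Any regular exponential family with latent variables takes this form after passing to the joint law of $z$ and the sufficient statistic $-t$. The set $\Lambda$ is convex.

With step size $\beta_t>0$, the continuous-time QBLR is

$$\dot\lambda=\beta_t\,F(\lambda)^{-1}\nabla(\mathcal L\circ\Pi)(\lambda)=\beta_t\,\nabla_\theta(\mathcal L\circ\Pi),\qquad\theta=\nabla A(\lambda).\tag{2}$$

Throughout, the objective depends only on the marginal distribution. (A lower bound formed from the joint distribution need not have this property.) The direction (2) is then already *horizontal*, meaning $F$-orthogonal to the fibres of $\Pi$. It projects to $\beta_tG_\lambda^{-1}\nabla\mathcal L$, where

$$G_\lambda=\big(D\Pi\,F^{-1}D\Pi^\top\big)^{-1}$$

is the quotient metric at the representative $\lambda$.

### 2.3 The Normal–Gamma example

Let $z\mid\tau\sim\mathcal N(\mu,(\kappa\tau)^{-1})$, where $\tau$ is Gamma with shape $a$ and rate $b$. The marginal is Student-$t$ with location $\mu$, squared scale $\varsigma^2=b/(\kappa a)$ and $\nu=2a$ degrees of freedom. In the joint model, $\mu$ is orthogonal to the other parameters and has information $\kappa a/b$. Hence

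$$G_{\mu\mu}=\frac1{\varsigma^2},\qquad\text{whereas}\qquad g_{\mu\mu}=\frac{\nu+1}{\nu+3}\cdot\frac1{\varsigma^2}.$$

This contradicts Theorem 2 of Lukashchuk et al. [2025]. Their equation (50) drops the conditional covariance of the joint score, which is the missing information [Orchard and Woodbury, 1972; Louis, 1982].

Now fix $\nu$. The parameters $\log\kappa$ and $\log b$ are orthogonal, with informations $1/2$ and $a$. The quotient metric for $\log\varsigma$ is therefore $2\nu/(\nu+1)$, while the Fisher information is $2\nu/(\nu+3)$. Both directions are off by the same factor, so the step size $(\nu+3)/(\nu+1)$ makes (2) project exactly onto (1). This constant is familiar from accelerated EM for the Student-$t$ [Meng and van Dyk, 1997]. We ask how far the phenomenon extends.

## 3 Exact quotient structure

A *task* is a finite sequence of smooth, compactly supported objectives on $\Xi$, each run for a finite time.

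**Definition 3** (Exact lift). *A lift is* exact from $\lambda_0\in\Lambda$ *if, for every task, there is a positive step size, continuous on each of the task's closed time intervals, with the following property. The solution of (2) from $\lambda_0$ exists throughout the task, and its image under $\Pi$ is the solution of (1) from $\Pi(\lambda_0)$. A lift is* exact *if it is exact from some $\lambda_0$.*

The definition lets the step size depend on the task, which makes the obstructions below stronger. In the lifts we construct, it depends only on the current point.

The first theorem is the construction. It allows any analytic metric, and it does not require the family to be identifiable.

**Theorem 1** (Exact lifts over Euclidean space). *Let $\{q_\xi\}_{\xi\in\mathbb R^n}$ be a bounded analytic family, and let $g$ be any real-analytic Riemannian metric on $\mathbb R^n$. There are a lift of dimension $d=n(n+5)/2$, an analytic map $\sigma:\mathbb R^n\to\Lambda$ with $\Pi\circ\sigma=\mathrm{id}$, and an analytic function $c>0$ such that*

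$$c(\xi)\,F(\sigma(\xi))^{-1}D\Pi(\sigma(\xi))^\top=D\sigma(\xi)\,g(\xi)^{-1}\qquad\text{for all }\xi\in\mathbb R^n.\tag{3}$$

Identity (3) says two things. The quotient metric along the section $\sigma$ is $cg$. The section is also horizontal, so the flow (2) never leaves it, whatever the objective.

The proof, in Appendix A, obtains the metric from a Gaussian latent variable with a random precision matrix. The mean of that matrix can be prescribed freely. The difficulty is that both its distribution and $q_\xi$ depend on the parameter, which destroys the exponential-family form. A positivity lemma for Laplace transforms restores that form, provided the dependence is slow enough. A global change of coordinates makes it slow.

A connected manifold is *aspherical* if its universal cover is contractible.

**Theorem 2** (Characterization). *A bounded analytic model has an exact lift if and only if $\Xi$ is aspherical. In that case there is one of dimension $n(n+5)/2$, where $n=\max(k+1,5)$. If $\Xi$ is diffeomorphic to $\mathbb R^k$, one can take $n=k$.*

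Convex parameter sets, tori and hyperbolic manifolds are aspherical. Spheres of dimension at least two are not. The next theorem shows that the quadratic dimension is of the right order.

**Theorem 3** (Quadratically many parameters are necessary). *For each $k\ge6$ there is a Lebesgue-null, orthogonally invariant set $\mathcal N_k$ of algebraic curvature tensors on $\mathbb R^k$ with the following property. If the Fisher curvature tensor of a $k$-dimensional model lies outside $\mathcal N_k$ at some point, in an orthonormal frame, then every exact lift satisfies*

$$d-k\ \ge\ \frac{(k-5)(k+2)}{12}.$$

*There are such bounded analytic models with $\Xi=\mathbb R^k$ and a finite sample space.*

Theorems 2 and 3 are proved in Appendix B. The "only if" part of Theorem 2 and the inequality in Theorem 3 use neither boundedness nor analyticity.

The topological obstruction disappears once a null set of parameters is discarded.

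**Corollary 1.** *Every bounded analytic model has an open dense set of parameters, with null complement, whose submodel has an exact lift of dimension $k(k+5)/2$.*

*Proof.* Choose a complete smooth metric on $\Xi$. The cut locus of a point is closed and null, and its complement is diffeomorphic to $\mathbb R^k$. Apply Theorem 2. $\square$

## 4 The exact quotient learning rule

Take the lift of Theorem 1, and let $\xi_t$ solve (1). By (3),

$$\frac{d}{dt}\sigma(\xi_t)=D\sigma\,g^{-1}\nabla\mathcal L=c(\xi_t)\,F^{-1}\nabla(\mathcal L\circ\Pi).$$

So $\lambda_t=\sigma(\xi_t)$ solves (2) with $\beta_t=c(\Pi(\lambda_t))$, for as long as $\xi_t$ exists. This holds for every smooth objective, and none of $H$, $\Pi$, $\sigma$ and $c$ depends on the objective. The update rule needs no change. Only the lift, the initial representative and the step size have to be chosen.

---

**Algorithm 1** The QBLR on an exact lift

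**Input:** the lift, $\sigma$ and $c$ of Theorem 1, objective $\mathcal L$, initial point $\xi_0$, time step $h$

1. $\lambda\leftarrow\sigma(\xi_0)$
2. **repeat** $\lambda\leftarrow\lambda+h\,c(\Pi(\lambda))\,\nabla_\theta(\mathcal L\circ\Pi)$ **until** stopped
3. **return** $q_{\Pi(\lambda)}$

---

Algorithm 1 is the Euler scheme of a smooth vector field. On any compact time interval on which (1) exists, its projected iterates are therefore within $O(h)$ of the natural-gradient trajectory as $h\to0$.

## 5 Skew-$t$ and mixture models

Fix $\nu>0$, and let $t_\nu(z;\mu,\Sigma)$ be the Student-$t$ density on $\mathbb R^m$. The skew-$t$ of Azzalini and Capitanio [2003] has density

$$2\,t_\nu(z;\mu,\Sigma)\;T_{\nu+m}\!\left(\alpha^\top(z-\mu)\sqrt{\frac{\nu+m}{\nu+(z-\mu)^\top\Sigma^{-1}(z-\mu)}}\right),$$

where $T_{\nu+m}$ is the univariate Student distribution function.

**Corollary 2.** *For fixed $\nu>0$:*

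1. *The skew-$t$ model, with $\mu$, $\Sigma$ and $\alpha$ all free, has an exact lift in every dimension $m$.*
2. *Let $N\ge2$. The model of mixtures $\sum_{j=1}^Nw_j\,t_\nu(z;\mu_j,I)$, with positive weights and distinct centres, has an exact lift if and only if $m\le2$.*
3. *Let $m\ge3$ and $1\le r<m$. The model $t_\nu(z;0,I+W)$, with $W\succeq0$ of rank $r$, has no exact lift.*

The proof is in Appendix C. Part 3 bears on the proposal of Lukashchuk et al. [2025, Appendix E.2] to scale the rule through low-rank structure. Already for the simplest low-rank model, no lift is exact on the whole parameter manifold.

## 6 Discussion

**The representative matters.** Theorem 1 gives exactness from the section $\sigma$. It says nothing about the quotient metric elsewhere in $\Lambda$. In the fixed-$\nu$ example of Section 2.3, the quotient metric is a multiple of $g$ at every representative. We do not know which models admit such a lift. Lifts that are exact from every representative are still subject to both obstructions.

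**Unbounded likelihood ratios.** The existence results do not cover a free tail index or Gaussian mixtures. In particular, we do not settle the Student-$t$ with unknown $\nu$.

**Cost.** The construction takes $g$ as an input, and it does not give the map $\theta\mapsto\lambda$ in closed form. It establishes what the quotient approach can represent, and it is not a fast implementation. Theorem 3 also limits any implementation: exact lifts of generic models cannot have the small fibres that make horizontal projection cheap.

**The step size.** The factor $c$ may be large and unbounded. It can be taken constant if, in some global chart onto $\mathbb R^k$, the metric is uniformly positive definite and $\ell$ and $g$ have bounded derivatives on a complex tube. In that case only Step 3 of the proof of Lemma 3 is needed.

## 7 Conclusions

For bounded analytic models, natural-gradient ascent is the projection of the Bayesian Learning Rule in a finite-dimensional exponential family, up to step size and from a suitable representative, exactly when the parameter manifold is aspherical. No condition on the Fisher metric is needed. Generic curvature forces the lift to have quadratically many parameters, and that many always suffice.

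## References

- S. Amari. Natural gradient works efficiently in learning. *Neural Computation* 10, 1998.
- S. Amari and J. Armstrong. Curvature of Hessian manifolds. *Differential Geometry and its Applications* 33, 2014.
- N. Ay. On the locality of the natural gradient for learning in deep Bayesian networks. *Information Geometry*, 2020.
- N. Ay, J. van Oostrum and A. Datar. On the natural gradient of the evidence lower bound. *JMLR* 26, 2025.
- A. Azzalini and A. Capitanio. Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. *JRSS B* 65, 2003.
- É. Cartan. Sur la possibilité de plonger un espace riemannien donné dans un espace euclidien. *Ann. Soc. Polon. Math.* 6, 1927.
- E. Fadell and L. Neuwirth. Configuration spaces. *Math. Scand.* 10, 1962.
- H. Grauert. On Levi's problem and the imbedding of real-analytic manifolds. *Ann. of Math.* 68, 1958.
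- S. Gunasekar, B. Woodworth and N. Srebro. Mirrorless mirror descent: a natural derivation of mirror descent. *AISTATS*, 2021.
- A. S. Kainth, T.-K. L. Wong and F. Rudzicz. Conformal mirror descent with logarithmic divergences. arXiv:2209.02938, 2022.
- M. E. Khan and H. Rue. The Bayesian learning rule. *JMLR* 24, 2023.
- E. M. Kıral, T. Möllenhoff and M. E. Khan. The Lie-group Bayesian learning rule. *AISTATS*, 2023.
- E. M. Kıral, T. Möllenhoff, K. Tojo, M. E. Khan and K. Bannai. Variational learning with Lie group exponential families. arXiv:2611.04513, 2026.
- H. V. Lê. Statistical manifolds are statistical models. *J. Geom.* 84, 2005.
- Z. Li, T. Wang, J. D. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS*, 2022.
- W. Lin, M. E. Khan and M. Schmidt. Fast and simple natural-gradient variational inference with mixture of exponential-family approximations. *ICML*, 2019.
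- M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
- T. A. Louis. Finding the observed information matrix when using the EM algorithm. *JRSS B* 44, 1982.
- M. Lukashchuk, R. Trésor, W. W. L. Nuijten, İ. Şenöz and B. de Vries. The quotient Bayesian learning rule. *NeurIPS*, 2025.
- X.-L. Meng and D. van Dyk. The EM algorithm: an old folk-song sung to a fast new tune. *JRSS B* 59, 1997.
- B. O'Neill. The fundamental equations of a submersion. *Michigan Math. J.* 13, 1966.
- T. Orchard and M. A. Woodbury. A missing information principle: theory and applications. *Proc. Sixth Berkeley Symposium*, 1972.
- J.-P. Serre. Homologie singulière des espaces fibrés. *Ann. of Math.* 54, 1951.
- S. Sklaviadis, W. Lin, A. Martins, M. Figueiredo, T. Möllenhoff and M. E. Khan. The Bayesian learning rule beyond KL geometry. arXiv:2610.31308, 2026.
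- J. Stallings. The piecewise-linear structure of Euclidean space. *Proc. Cambridge Philos. Soc.* 58, 1962.
- H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. AMS* 180, 1973.
- V. S. Vladimirov. *Generalized Functions in Mathematical Physics*. Mir, 1979.

## A Construction of exact lifts

We prove three lemmas and then combine them. Matrix norms are operator norms, and $\mathbf 1$ is the vector of ones.

### A.1 Functions with positive real part

The first lemma is a form of the classical correspondence between functions with positive real part and passive systems [Vladimirov, 1979]. We include a proof. Lou et al. [2024] use related inversions, with signed kernels, to transform one statistical model approximately into another.

**Lemma 1.** *Let $f(\psi,a)$ be measurable in $a$ and holomorphic in $\psi$ on $\{\operatorname{Re}\psi_l>0,\ l=1,\dots,d\}$. Suppose that $\operatorname{Re}f>0$, and that $f$ is real for real $\psi$. Then there is a positive kernel $K(a,d\tau)$ on $[0,\infty)^d$ such that*

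$$f(\psi,a)\prod_l\psi_l^{-2}=\int e^{-\psi\cdot\tau}K(a,d\tau),\qquad\psi\in(0,\infty)^d.$$

*Proof.* Fix $a$ and put $f_j(\psi)=\big(1/j+1/f(\psi+\mathbf 1/j)\big)^{-1}$. This function is holomorphic near the closed product of half-planes. It is bounded by $j$, has positive real part, and tends to $f$ pointwise. Define

$$K_j(\tau)=\int_{\mathbb R^d}\operatorname{Re}f_j(iy)\prod_l\frac{1-\cos\tau_ly_l}{\pi y_l^2}\,dy\ \ge0.$$

In one variable,

$$\int_0^\infty e^{-\psi\tau}\,\frac{1-\cos\tau y}{\pi y^2}\,d\tau=\frac1{\psi^2}\cdot\frac{\psi}{\pi(\psi^2+y^2)}.$$

By Tonelli's theorem and the Poisson formula, $K_j$ has Laplace transform $f_j(\psi)\prod_l\psi_l^{-2}$ at real $\psi$. The continuity theorem for Laplace transforms gives the limit measure $K(a,\cdot)$. Its Laplace transform is measurable in $a$, so a monotone class argument shows that $K$ is a kernel. $\square$

### A.2 Random precision matrices

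**Lemma 2.** *For each $n$ there are constants $\delta_0,K_0>0$, a $\sigma$-finite measure space $(\Omega,d\omega)$, a measurable map $P$ from $\Omega$ to the positive semidefinite $n\times n$ matrices, and a function $w(M,\omega)$, measurable in $\omega$, such that:*

1. *$w$ is holomorphic in $M$ and nonzero, with $|\arg w|<\pi/4$, on*
$$\mathcal D=\{M\text{ complex symmetric}:\operatorname{Re}M\succ0,\ \|\operatorname{Im}M\|<\delta_0\};$$
2. *for real $M\in\mathcal D$, $w(M,\cdot)$ is a probability density under which $\mathbb EP=M+K_0I$ and $\mathbb Ee^{2\operatorname{tr}P}<\infty$.*

*Proof.* On real symmetric matrices consider the probability density $h(V)=\prod_{a\le b}\frac5\pi\operatorname{sech}(5V_{ab})$. For real $v$ and $y$,

$$\frac{\operatorname{sech}5(v-iy)}{\operatorname{sech}5v}=\frac1{\cos5y-i\tanh5v\,\sin5y}.$$

So, if $\delta_0$ is small, the ratio $h(W-M)/h(W-\operatorname{Re}M)$ has modulus at most $2$ and argument in $(-\pi/8,\pi/8)$, for all real $W$ and all $M\in\mathcal D$.

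Write $W=W_+-W_-$ for the spectral decomposition into positive and negative parts, and set

$$e(M)=\int W_-\,h(W-M)\,dW.$$

Since $\operatorname{Re}M\succ0$, we have $\|W_-\|\le\|W-\operatorname{Re}M\|$. Hence $e$ is holomorphic and bounded on $\mathcal D$.

Let $\omega=(W,\varepsilon)$, where $\varepsilon$ ranges over symmetric matrices with entries $\pm1$. Define

$$w(M,\omega)=h(W-M)\prod_{a\le b}\frac12\Big(1-\frac{\varepsilon_{ab}\,e_{ab}(M)}{K_1}\Big),\qquad P(\omega)=W_++K_1(nI+\varepsilon)\succeq0.$$

For large $K_1$ the product has argument in $(-\pi/8,\pi/8)$, which gives part 1. For real $M$ we have $\mathbb EW_+=M+e(M)$ and $K_1\mathbb E\varepsilon=-e(M)$. Thus $\mathbb EP=M+K_0I$ with $K_0=nK_1$. Finally, $2\operatorname{tr}W_+\le4\sum_{a\le b}|W_{ab}|$, which gives the exponential moment. $\square$

### A.3 Slow coordinates

**Lemma 3.** *Let $\ell:\mathbb R^n\to\mathcal B$ be analytic, let $g$ be an analytic metric on $\mathbb R^n$, and let $b,\delta,K_2>0$. There are an analytic diffeomorphism $\Phi$ of $\mathbb R^n$ and an analytic function $\tilde c>0$ with the following properties. The map $\ell\circ\Phi$ and the matrix function*

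$$G=\tilde c\;D\Phi^\top(g\circ\Phi)\,D\Phi$$

*extend holomorphically to the tube $\{|\operatorname{Im}x|<b\}$. Their first partial derivatives there have norm at most $\delta$, and $G\succeq K_2I$ on $\mathbb R^n$.*

*Proof.* **Step 1. A family of radial maps.** Put $\langle x\rangle_L=(L^2+x\cdot x)^{1/2}$, $\langle x\rangle=\langle x\rangle_1$ and $\gamma=1/8$. For a sequence with $L_1\ge2$ and $L_{j+1}\ge2L_j$, define

$$\varphi(x)=\big(1-(1-\gamma)\langle x\rangle^{-\gamma}\big)\frac{x}{\langle x\rangle}+\sum_{j\ge1}\frac{x}{\langle x\rangle_{L_j}}.$$

For complex $x$, write $r=\langle\operatorname{Re}x\rangle$, and let $J$ be the number of indices with $L_j\le r$.

On the region $|\operatorname{Im}x|<r/2$ we have $\operatorname{Re}(L^2+x\cdot x)\ge\frac34\max(L,r)^2$ for $L\ge1$. Hence $|x/\langle x\rangle_L|\le2\min(1,r/L)$. So $\varphi$ is holomorphic on this region and bounded by an absolute constant times $J+1$.

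If $|\operatorname{Im}x|<1/4$, the complex ball of radius $r/8$ about $x$ lies in the region, and $J$ increases by at most one on that ball. Cauchy's estimates give

$$\|D^l\varphi(x)\|\le C(J+1)\,r^{-l},\qquad l=0,1,2,\quad|\operatorname{Im}x|<\tfrac14.\tag{4}$$

The constant $C$ depends on $n$ but not on the sequence $(L_j)$.

For real $x$, every term of the series has a positive semidefinite Jacobian. The first term of $\varphi$ has Jacobian

$$\frac{1-(1-\gamma)r^{-\gamma}}{r}\Big(I-\frac{xx^\top}{r^2}\Big)+\gamma(1-\gamma)\,r^{-1-\gamma}\,\frac{xx^\top}{r^2}.$$

Both coefficients are at least $\gamma(1-\gamma)r^{-1-\gamma}$. Therefore

$$D\varphi(x)\succeq\gamma(1-\gamma)\,r^{-1-\gamma}I,\qquad x\in\mathbb R^n.\tag{5}$$

The map $\varphi$ is radial and $|\varphi(x)|\to\infty$ as $|x|\to\infty$. So it is an analytic diffeomorphism of $\mathbb R^n$.

**Step 2. Choice of the sequence.** By compactness, for each $J\ge0$ there are $\epsilon_J\in(0,1)$ and $N_J\ge1$ such that $\ell$ and $g$ extend holomorphically to

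$$U_J=\{|\operatorname{Re}\xi|<C(J+1)+1,\ |\operatorname{Im}\xi|<\epsilon_J\},$$

with $\|D\ell\|,\|g\|,\|Dg\|\le N_J$ on $U_J$, and $g\succeq I/N_J$ at its real points. The extensions agree on overlaps. Choose the $L_J$, $J\ge1$, so large that

$$C(J+1)/L_J<\epsilon_J,\qquad J+1+N_J\le L_J^\gamma.$$

Let $b_0=\min(1/4,\epsilon_0/C)$. If $|\operatorname{Im}x|<b_0$, then (4) gives $|\varphi(x)-\varphi(\operatorname{Re}x)|<\epsilon_J$, and so $\varphi(x)\in U_J$. Also $J+1$ and $N_J$ are $O(r^\gamma)$. Writing $\varphi^*g=D\varphi^\top(g\circ\varphi)D\varphi$, we obtain on this tube

$$D(\ell\circ\varphi)=O(r^{2\gamma-1}),\qquad\varphi^*g=O(r^{3\gamma-2}),\qquad D(\varphi^*g)=O(r^{4\gamma-3}).$$

At real points, (5) gives $\varphi^*g\succeq\kappa_0\,r^{-2-3\gamma}I$ for some $\kappa_0>0$.

Set $G_1=\langle x\rangle^{2+3\gamma}\varphi^*g$. Then $G_1\succeq\kappa_0I$ on $\mathbb R^n$, and $DG_1=O(r^{7\gamma-1})$ on the tube. Thus both $\ell\circ\varphi$ and $G_1$ have bounded derivatives there.

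**Step 3. Rescaling.** Put $\Phi(x)=\varphi(x/L)$ and $G(x)=(K_2/\kappa_0)\,G_1(x/L)$. This $G$ has the required form. The tube now has width $b_0L$, and the derivatives are $O(1/L)$. Take $L$ large. $\square$

### A.4 Proof of Theorem 1

**Step 1. The natural parameter space.** Let $\lambda=(s,\eta,Y)$, where $s,\eta\in\mathbb R^n$ and $Y$ is a symmetric $n\times n$ matrix. The dimension is $d=n(n+5)/2$. With logarithms taken componentwise, put

$$x=\log s,\qquad u=\mathbf 1+x-\eta,\qquad S=Y-\tfrac12\eta\eta^\top,$$

$$\Lambda=\{s>0,\ u>0,\ S\succ0\}.$$

This set is open and convex, and $(x,u,S)$ are global coordinates on it.

Let $\mathcal V$ consist of the unit vectors $e_a$ and $(e_a+e_b)/\sqrt2$, $a<b$. The numbers $r_v=v^\top Sv$, $v\in\mathcal V$, are linear coordinates for $S$, so $S=\sum_vr_vE_v$ for fixed matrices $E_v$. Write

$$\psi=(s,u,r)\in(0,\infty)^d,\qquad\log\psi=(x,y),\qquad y=(y^u,y^r).$$

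The section will be

$$\sigma_0(x)=\big(e^x,\ x,\ I+\tfrac12xx^\top\big).$$

On it, $u=\mathbf 1$, $S=I$ and $y=0$.

**Step 2. The projection and the log-partition function.** Take $\delta_0,K_0,P,w$ from Lemma 2, and put

$$B_0=2\sum_{v\in\mathcal V}vv^\top+\big(K_0+\tfrac12\big)I.$$

We apply Lemma 3 with $K_2=5+\|B_0\|$, and with $b>2\sqrt n$ and $\delta<1$ to be fixed shortly. Define

$$B=G-4I,\qquad M=B-B_0.$$

Consider the complex polystrip on which every coordinate of $(x,y)$ has imaginary part in $(-\pi/2,\pi/2)$. There $\|G(x)-G(\operatorname{Re}x)\|\le2n\delta$. For small $\delta$ it follows that $M(x)\in\mathcal D$. In particular $\operatorname{Re}G\succeq4I$, so $\|G^{-1}\|\le1/4$ and $\|G^{-1}B\|\le2$.

Let $\vartheta(y)=2\tanh(y/2)$, applied componentwise. It is bounded by $2$ on the strip, and $\vartheta'(0)=1$. Define

$$p(x,y)=x-G(x)^{-1}\Big[B(x)\,\vartheta(y^u)+\Big(\sum_v\vartheta(y^r_v)\operatorname{tr}\big(E_v\,\partial_iG(x)\big)\Big)_{i=1}^n\Big].\tag{6}$$

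The bounds above give $|p-x|\le b_n$ on the polystrip, where $b_n$ depends only on $n$. Now fix $b=b_n+2\sqrt n$. Then take $\delta$ small enough that, in addition, $\|\operatorname{Im}\ell\circ\Phi\|_\infty<\pi/4$ on the tube of width $b$.

On $\Lambda$, define $\Pi=\Phi\circ p$ and

$$A(\lambda)=-2\sum_{l=1}^d\log\psi_l-\tfrac12\log\det S+\log\int_\Omega e^{-\operatorname{tr}P(\omega)(S-I)}\,w(M(x),\omega)\,d\omega.\tag{7}$$

The integral is finite, because its integrand is at most $e^{\operatorname{tr}P}w$.

**Step 3. The exponential family.** For $\psi$ in the product of right half-planes and $(x,y)=\log\psi$, let

$$f(\psi;z,\omega)=\exp\big(\ell_{\Phi(p(x,y))}(z)\big)\,w(M(x),\omega).$$

Each of the two factors has argument in $(-\pi/4,\pi/4)$. So Lemma 1 applies and gives a kernel $K(z,\omega;d\tau)$. Split $\tau=(\tau^s,\tau^u,\tau^r)$ in the same way as $\psi$.

Using $\det S^{-1/2}=\pi^{-n/2}\int e^{-\zeta^\top S\zeta}d\zeta$, we obtain, for $\lambda\in\Lambda$,

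$$e^{A(\lambda)+\ell_{\Pi(\lambda)}(z)}=\pi^{-n/2}\iiint e^{\operatorname{tr}P(\omega)}\;e^{-\tau^s\cdot s-\tau^u\cdot u-\operatorname{tr}QS}\;K(z,\omega;d\tau)\,d\zeta\,d\omega,\tag{8}$$

where

$$Q=P(\omega)+\zeta\zeta^\top+\sum_v\tau^r_v\,vv^\top\succeq0.$$

The integrand factors into Laplace transforms of positive measures in the variable $\lambda$:

- $e^{-\tau^s\cdot s}$ is the transform of a point mass.
- For $a\ge0$, we have $e^{-au_i}=e^{-a}\,s_i^{-a}\,e^{a\eta_i}$. Here $s_i^{-a}$ is the transform of $t^{a-1}dt/\Gamma(a)$, or of a point mass if $a=0$. The last factor is again the transform of a point mass.
- $e^{-\operatorname{tr}QS}=e^{-\operatorname{tr}QY}e^{\eta^\top Q\eta/2}$ is the transform of $\mathcal N(0,Q)\otimes\delta_Q$.

These measures depend measurably on $(\tau,Q)$. Convolve them, mix as in (8), and integrate against $\rho(dz)$. The result is a positive measure $H$ with

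$$\int_{t\in\mathbb R^d}e^{-\lambda\cdot t}H(dz,dt)=e^{A(\lambda)}\,q_{\Pi(\lambda)}(dz),\qquad\lambda\in\Lambda.$$

Hence $H$ is $\sigma$-finite, its log-partition function on $\Lambda$ is $A$, and its marginals are as required. In particular, $A$ is smooth.

**Step 4. Regularity, minimality and submersion.** Let $\lambda$ approach a boundary point of $\Lambda$. The inequality $x>\eta-\mathbf 1$ keeps $s$ away from zero, so some $u_i\to0$ or $\det S\to0$. The last term of (7) stays bounded below, by Jensen's inequality, and so do the other terms. Thus $A\to+\infty$. If the log-partition function were finite at a point outside $\Lambda$, convexity would bound it on a segment joining that point to $\Lambda$. This is impossible, so $\Lambda$ is the full natural parameter space.

If the sufficient statistic were concentrated on a hyperplane, $\Lambda$ would contain a line. Along a line in $\Lambda$, the condition $s>0$ forces $s$ to be constant. The condition $S\succ0$ forces first $\eta$ and then $Y$ to be constant. So $\Lambda$ contains no line, and $F\succ0$.

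Since $p\circ\sigma_0=\mathrm{id}$, the map $\Pi$ is onto. It is a submersion because

$$\partial p/\partial y^u=-G^{-1}B\operatorname{diag}\vartheta'(y^u)$$

is invertible at every point of $\Lambda$.

**Step 5. The identity on the section.** The integral in (7) equals $1$ whenever $S=I$, for every $x$. Its derivative in $S$ there is $-\mathbb EP=-M(x)-K_0I$. At $\sigma_0(x)$ we therefore have

$$dA=-2\sum_idx_i-2\sum_idu_i-\operatorname{tr}(B\,dS).$$

At the same point,

$$dx_i=e^{-x_i}ds_i,\qquad du=dx-d\eta,\qquad dS=dY-\tfrac12\big(x\,d\eta^\top+d\eta\,x^\top\big).$$

In natural coordinates, this gives

$$\nabla A(\sigma_0(x))=\big(-4e^{-x},\ 2\cdot\mathbf 1+B(x)x,\ -B(x)\big).$$

Differentiate with respect to $x_i$. Read as a covector, the result is

$$\begin{aligned}F\,\partial_i\sigma_0&=4e^{-x_i}ds_i+(B\,d\eta)_i+x^\top\partial_iB\,d\eta-\operatorname{tr}(\partial_iB\,dY)\\&=4\,dx_i+(B\,d\eta)_i-\operatorname{tr}(\partial_iB\,dS)\\&=(G\,dx)_i-(B\,du)_i-\operatorname{tr}(\partial_iG\,dS).\end{aligned}$$

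On the section, $y=0$, $dy^u=du$ and $\sum_vE_v\,dy^r_v=dS$. By (6), the last line is exactly $(G\,dp)_i$. Hence $F\,D\sigma_0=Dp^\top G$, that is,

$$F^{-1}Dp^\top=D\sigma_0\,G^{-1}.$$

Put $\sigma=\sigma_0\circ\Phi^{-1}$ and $c=\tilde c\circ\Phi^{-1}$. Substituting $G=\tilde c\,D\Phi^\top g\,D\Phi$ and $D\Pi=D\Phi\,Dp$ yields (3). $\square$

## B Topology and dimension

### B.1 The reachable set of an exact lift

**Lemma 4.** *Suppose a lift is exact from $\lambda_0$. Then there is a connected immersed submanifold $O\subset\Lambda$ containing $\lambda_0$ such that:*

1. *at each $\lambda\in O$, the horizontal space is tangent to $O$;*
2. *$G_\lambda=c(\lambda)\,g$ on $O$, for a smooth positive function $c$;*
3. *$\Pi|_O:O\to\Xi$ is a fibre bundle.*

*Proof.* For a smooth compactly supported objective $\mathcal L$, let $X_{\mathcal L}$ be the horizontal lift of $g^{-1}\nabla\mathcal L$. It is a smooth vector field on $\Lambda$.

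The curve in Definition 3 is horizontal and projects to the solution of (1). It is therefore a concatenation of integral curves of such fields. Since $-\mathcal L$ is also an objective, the set $O$ of points reached by tasks is the orbit of $\lambda_0$ under these fields, and their flows are complete on $O$.

By the orbit theorem [Sussmann, 1973], $O$ is a connected immersed submanifold to which all the fields are tangent. Their values span the horizontal spaces, which proves part 1.

Given $\lambda\in O$, take a task that reaches $\lambda$ and append one more objective. Exactness shows that $G_\lambda^{-1}\nabla\mathcal L$ is a positive multiple of $g^{-1}\nabla\mathcal L$. The covector $\nabla\mathcal L$ is arbitrary, so $G_\lambda$ is a positive multiple of $g$. The factor $\operatorname{tr}(g^{-1}G_\lambda)/k$ is smooth. This proves part 2.

For $\xi\in\Xi$, choose $k$ objectives whose gradients at $\xi$ are independent. Composing their flows gives a diffeomorphism from a small cube onto a neighbourhood $U$ of $\xi$. The same composition of lifted flows identifies the product of the cube and $O\cap\Pi^{-1}(\xi)$ with $O\cap\Pi^{-1}(U)$. Thus $\Pi|_O$ is locally trivial. It is onto because $\Xi$ is connected. $\square$

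### B.2 Proof of Theorem 2

**Necessity.** Let $O$ be as in Lemma 4, and let $O_\xi$ be a fibre of $\Pi|_O$. The map $\Pi|_O$ factors through the convex set $\Lambda$, so it is null-homotopic. The homotopy fibre of a null-homotopic map $O\to\Xi$ is $O\times\Omega\Xi$, where $\Omega\Xi$ now denotes the loop space. Hence

$$O_\xi\simeq O\times\Omega\Xi.$$

The fibre $O_\xi$ is a manifold of dimension at most $d$. So the homology of $\Omega\Xi$, over any field, vanishes above degree $d$. The same holds for its identity component $\Omega X$, where $X$ is the universal cover of $\Xi$.

We use the following theorem of Serre [1951, Chapter IV]. If $X$ is simply connected, and its reduced homology over a field is nonzero and vanishes in high degrees, then $\Omega X$ has nonzero homology over that field in infinitely many degrees.

It follows that the manifold $X$ is acyclic over every field, and hence over $\mathbb Z$. By the Hurewicz and Whitehead theorems, $X$ is contractible.

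**Sufficiency.** We use two standard facts.

- Smoothly diffeomorphic real-analytic manifolds are analytically diffeomorphic [Grauert, 1958].
- If $X$ is a contractible smooth $k$-manifold without boundary, $n>k$ and $n\ge5$, then $X\times\mathbb R^{n-k}$ is diffeomorphic to $\mathbb R^n$ [Stallings, 1962, Section 5].

If $\Xi$ is diffeomorphic to $\mathbb R^k$, the first fact, Theorem 1 and the calculation in Section 4 give the claim.

In general, let $n=\max(k+1,5)$, and identify $X\times\mathbb R^{n-k}$ analytically with $\mathbb R^n$. Let $\mathrm{pr}:\mathbb R^n\to\Xi$ be the projection onto $X$ followed by the covering map. Let $\hat g$ be the product of the lifted Fisher metric and the Euclidean metric. Apply Theorem 1 to the family $q_{\mathrm{pr}(\cdot)}$ and the metric $\hat g$, obtaining $\hat\Pi$, $\sigma$ and $c$. Then $\Pi=\mathrm{pr}\circ\hat\Pi$ defines a lift of the original model.

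A solution $\xi_t$ of (1) lifts through the covering to a curve $\hat\xi_t$ in $X\times\{0\}$. This curve is the $\hat g$-gradient flow of $\mathcal L\circ\mathrm{pr}$. By (3), $\sigma(\hat\xi_t)$ solves (2) with step size $c(\hat\xi_t)$, and it projects to $\xi_t$. The argument applies to each objective of a task in turn, so the lift is exact. $\square$

### B.3 Proof of Theorem 3

We extend the curvature count that Amari and Armstrong [2014] used for Hessian metrics.

**Step 1. The curvature of an exact quotient.** Take $O$ and $c$ from Lemma 4, and a point $\lambda\in O$ above the given point of $\Xi$. Then $\Pi:(O,F/c)\to(\Xi,g)$ is a Riemannian submersion. Dividing $A$ by the constant $c(\lambda)$ keeps the metric Hessian, so we may assume $c(\lambda)=1$. Identify the horizontal space at $\lambda$ with $\mathbb R^k$ through an orthonormal frame.

Write $d_V=d-k=d_1+d_2$, where $d_1=\dim O-k$ and $d_2=d-\dim O$. The curvature tensor of $g$ is the sum of four terms, each evaluated on horizontal vectors.

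1. The curvature of the Hessian metric $F$ is a universal quadratic expression in $D^3A$ [Amari and Armstrong, 2014, Proposition 1]. It involves a symmetric cubic form on $\mathbb R^k$ and $d_V$ symmetric bilinear forms, one for each vertical direction.
2. The Gauss equation for $O\subset\Lambda$ adds a quadratic expression in $d_2$ symmetric bilinear forms.
3. The conformal change from $F$ to $F/c$ adds the Kulkarni–Nomizu product of the metric with one symmetric bilinear form.
4. The curvature formula for a Riemannian submersion [O'Neill, 1966] adds a quadratic expression in $d_1$ antisymmetric bilinear forms.

**Step 2. Counting.** The curvature of $g$ thus lies in the image of a polynomial map that depends only on $(k,d_1,d_2)$. The number of its variables is at most

$$\frac{k(k+1)(k+2)}6+(2d_V+1)\frac{k(k+1)}2=k(k+1)\Big(\frac{k+5}6+d_V\Big).$$

The space of algebraic curvature tensors has dimension $k(k+1)\cdot k(k-1)/12$. The first number is smaller than the second exactly when

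$$d_V<\frac{(k-5)(k+2)}{12}.$$

In that case the image is null. Let $\mathcal N_k$ be the union of the finitely many images with $d_V$ in this range. It is null and orthogonally invariant, and it has the stated property.

**Step 3. Models outside $\mathcal N_k$.** Every algebraic curvature tensor is the curvature at the origin of a polynomial metric defined near $0\in\mathbb R^k$. Choose a tensor outside $\mathcal N_k$. By the Janet–Cartan theorem [Cartan, 1927], a small ball with this metric has an analytic isometric embedding $(f_1,\dots,f_N)$ into a Euclidean space. We may assume $f(0)=0$. On the set $\{1,\dots,N\}\times\{+,-\}$, put

$$q(j,+)=\frac{\cos^2\phi_j}N,\qquad q(j,-)=\frac{\sin^2\phi_j}N,\qquad\phi_j=\frac\pi4+\frac{\sqrt N}2f_j.$$

After shrinking the ball, this family is positive and injective. Its Fisher metric is $4\sum(d\sqrt q)^2=\sum_jdf_j^2$, the chosen metric. The ball is analytically diffeomorphic to $\mathbb R^k$. $\square$

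## C Proof of Corollary 2

**Bounded analyticity.** Map $z\in\mathbb R^m$ to the point $(a_0,a)=(1,z)/\sqrt{1+|z|^2}$ of the unit sphere, and take $\rho(dz)\propto a_0^{\nu+m}dz$. The quadratic form

$$R=\nu a_0^2+(a-\mu a_0)^\top\Sigma^{-1}(a-\mu a_0)$$

is positive on the sphere. Up to a fixed constant, the skew-$t$ density with respect to $\rho$ is

$$\det\Sigma^{-1/2}\,R^{-(\nu+m)/2}\;T_{\nu+m}\Big(\sqrt{\nu+m}\;\frac{\alpha^\top(a-\mu a_0)}{\sqrt R}\Big).\tag{9}$$

This function is positive and jointly analytic in the parameters and in the point of the whole sphere. By compactness, its logarithm is an analytic map from the parameters into $\mathcal B$. The same argument applies to finite mixtures, and to the Student-$t$, which is the case $\alpha=0$.

**Part 1.** By analytic continuation, the density determines (9) on the whole sphere. The even part of (9) is half the Student-$t$ factor, which determines $(\mu,\Sigma)$. The remaining factor then determines $\alpha$. Applied to a first-order variation of the parameters, the same argument shows that a vanishing score forces a vanishing variation. So the family is a bounded analytic model. Its parameter space is diffeomorphic to a Euclidean space, and Theorem 2 applies.

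**Part 2.** The characteristic function of the Student-$t$ is positive. For distinct $\mu_j$, the functions $e^{i\mu_j\cdot\omega}$ and $\omega_le^{i\mu_j\cdot\omega}$ are linearly independent. This gives identifiability up to relabelling, and a positive definite Fisher metric.

The parameter manifold is the quotient, by the free relabelling action, of the product of an open simplex and the space $\mathrm{Conf}_N(\mathbb R^m)$ of $N$ distinct ordered points. It is connected. It is aspherical exactly when the components of $\mathrm{Conf}_N(\mathbb R^m)$ are.

- For $m=1$, the components are convex.
- For $m=2$, the space is aspherical [Fadell and Neuwirth, 1962].
- For $m\ge3$, the map $(\mu_j)\mapsto(\mu_1-\mu_2)/|\mu_1-\mu_2|$ onto $S^{m-1}$ has a continuous section. To obtain one, set $\mu_2=0$ and fix the other centres outside the closed unit ball. So the homotopy group of degree $m-1\ge2$ is nonzero.

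Theorem 2 gives the claim.

**Part 3.** The positive semidefinite matrices of rank $r$ form a bundle with contractible fibres over the Grassmannian of $r$-planes in $\mathbb R^m$. For $m\ge3$, this Grassmannian is a closed manifold of positive dimension with finite fundamental group. Its universal cover is therefore closed and not contractible. By Theorem 2, there is no exact lift. $\square$
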